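\documentclass[a4paper,10pt]{amsart}
\usepackage{amsmath,amssymb,a4wide}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\qi}{\mathbf{i}}
\newcommand{\qj}{\mathbf{j}}
\newcommand{\qq}{\mathbf{q}}
\newcommand{\nn}{\boldsymbol{n}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\T}{\mathcal{T}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title[Robust two-sided estimates for time-periodic optimal control]
{Parameter-robust two-sided a posteriori error estimates for time-periodic parabolic optimal control problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper deals with guaranteed error bounds for a distributed linear-quadratic optimal control problem with a time-periodic parabolic state equation and no inequality constraints. State and co-state errors are measured in a weighted $H^{1,\frac12}$-norm. For bounded measurable coefficients and arbitrary conforming approximations, we derive a functional majorant whose minimum over the fluxes is at most $\sqrt3$ times the error. For piecewise constant coefficients and multiharmonic finite element functions on shape regular simplicial meshes, we construct guaranteed upper and lower bounds that are within a factor $1\pm\varepsilon$ of the error, up to data oscillation. They require $O(\varepsilon^{-\kappa})$ auxiliary unknowns per element and mode. The exponent and the implied constant depend only on the dimension, the polynomial degree, the shape regularity and the local contrast of the diffusion coefficient. They are independent of the cost parameter, the frequency, the mesh size and the conductivity, which may vanish or jump arbitrarily. For Galerkin approximations, a cheaper patchwise bound is locally efficient, up to oscillation, with the same robustness.
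\end{abstract}

\maketitle

\section{Introduction}

We study the a posteriori error control of optimal control problems governed by a time-periodic parabolic equation. A standard discretization is the multiharmonic finite element method (MhFEM), in which a truncated Fourier series in time is combined with finite elements in space, see \cite{KKLWZ,LW}. For linear equations, each Fourier mode solves its own elliptic system. This system is singularly perturbed when the frequency is high or the cost parameter $\lambda$ is small, and both situations are common.

Guaranteed estimates of functional type \cite{Repin} were obtained by Langer, Repin and Wolfmayr, first for the state equation \cite{LRW1} and then for the optimality system \cite{LRW}. The majorant in \cite[Theorem~1]{LRW} carries the factor $\lambda^{-1}$ for $\lambda\le1$, and no efficiency estimate accompanies it. In fact, its efficiency index is unbounded at high frequencies for every choice of the fluxes (Remark~\ref{rem:old}). Wolfmayr added minorants of the cost functional \cite{W1} and treated eddy current problems \cite{W2}, again with constants depending on the cost parameter and the coefficients. In the general theory of \cite{GKVW}, which covers control constraints, the gap between upper and lower bounds also grows as $\lambda\to0$.

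More is known for single elliptic equations. Anjam and Pauly \cite{AP} proved two-sided functional estimates for the combined primal and dual error of time-harmonic problems. For singularly perturbed reaction-diffusion equations, robust estimates go back to Verf\"urth \cite{Ver}. Guaranteed robust bounds are due to Ainsworth and Vejchodsk\'y \cite{AV1,AV2} and to Smears and Vohral\'ik \cite{SV}. In these three works, the reaction coefficient is constant or varies slowly, and the efficiency index is bounded by a generic constant. Bringing the index close to one is a question of saturation, as in hierarchical error estimation \cite{BS}. For diffusion problems, saturation was established in \cite{DN,CGG}; see \cite{CNSV,DL} for its dependence on the polynomial degree. In the singularly perturbed case, no fixed number of uniform refinements provides it (Remark~\ref{rem:layers}).

The aim of this paper is to obtain efficiency indices close to one uniformly in the parameters. Let $\tn{e}$ be the weighted $H^{1,\frac12}$-norm of the state and co-state error. For piecewise constant coefficients and piecewise polynomial multiharmonic approximations, our main result, Theorem~\ref{thm:main}, gives computable bounds with
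\[
(1-\varepsilon)\tn{e}-4\osc\le\mathcal M^\ominus_L\le\tn{e}\le\mathcal M^\oplus_L\le(1+\varepsilon)\tn{e}+4\osc .
\]
Here, $\osc$ is the oscillation of the desired state in space and time. The number of auxiliary unknowns per element and mode is polynomial in $1/\varepsilon$. It depends on the polynomial degree, the shape regularity and the local contrast of the diffusion coefficient, but not on $\lambda$, the frequency, the mesh size or the conductivity. We are not aware of a published finite element result of this kind even for the scalar singularly perturbed equation. The proof rests on an explicit layer function that removes the flux jump across a strongly unresolved face, and on an algebraic convergence rate under uniform refinement that holds for all values of the parameters. On the way, we obtain the best possible powers of $\lambda$ in the estimate of \cite{LRW}, and a robust, locally efficient majorant for the Galerkin solution.

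Sections~\ref{sec:problem} and~\ref{sec:fem} introduce the problem and its discretization. Section~\ref{sec:functional} contains the functional majorant, and Section~\ref{sec:local} the local flux reconstruction. The main theorem is proved in Section~\ref{sec:main} and applied to the cost functional in Section~\ref{sec:cost}.

\section{The Time-Periodic Optimal Control Problem}\label{sec:problem}

Let $\Omega\subset\mathbb R^d$, $d\in\{1,2,3\}$, be a bounded Lipschitz domain with boundary $\Gamma$, and put $Q_T=\Omega\times(0,T)$ and $\omega=2\pi/T$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the product and the norm of $L^2(Q_T)$. Given $\lambda>0$ and $y_d\in L^2(Q_T)$, we minimize
\[
\mathcal J(y,u)=\tfrac12\|y-y_d\|^2+\tfrac\lambda2\|u\|^2
\]
subject to
\[
\sigma\partial_ty-\dv(\nu\nabla y)=u\ \text{ in }Q_T,\qquad y=0\ \text{ on }\Gamma\times(0,T),\qquad y(\cdot,0)=y(\cdot,T).
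\]
The conductivity $\sigma$ and the diffusion coefficient $\nu$ belong to $L^\infty(\Omega)$, with $\sigma\ge0$ and $\nu\ge\underline\nu>0$.

We expand real functions as $v=\re\sum_{k\ge0}\hat v_k\exp(\qi k\omega t)$ with $\hat v_0$ real. With $T_0=T$ and $T_k=T/2$ for $k\ge1$, we set
\[
m_k=k\omega\sigma+\lambda^{-1/2},\qquad
\|v\|_\lambda^2=\sum_{k\ge0}T_k\int_\Omega\big(\nu|\nabla\hat v_k|^2+m_k|\hat v_k|^2\big)\,dx .
\]
Thus $\|v\|_\lambda^2=\|\nu^{1/2}\nabla v\|^2+\|\sigma^{1/2}\partial_t^{1/2}v\|^2+\lambda^{-1/2}\|v\|^2$. Let $\mathcal V$ consist of all $v\in L^2(0,T;H^1_0(\Omega))$ for which this norm is finite. If $\sigma\ge\underline\sigma>0$, then $\mathcal V$ is the space $H^{1,\frac12}_{0,per}(Q_T)$ of \cite{LRW}. On $\mathcal V$ we define
\[
a(v,z)=\sum_{k\ge0}T_k\re\int_\Omega\big(\nu\nabla\hat v_k\cdot\nabla\overline{\hat z_k}+\qi k\omega\sigma\hat v_k\overline{\hat z_k}\big)\,dx .
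\]
The optimal control is $u=-\lambda^{-1}p$, where $(y,p)\in\mathcal V^2$ solves the optimality system
\begin{equation}\label{eq:kkt}
a(y,z)+\lambda^{-1}\langle p,z\rangle=0,\qquad a(z,p)=\langle y-y_d,z\rangle\qquad\forall\,z\in\mathcal V .
\end{equation}
The error $e=(y-\eta,p-\zeta)$ of an approximation $(\eta,\zeta)\in\mathcal V^2$ is measured by
\[
\tn{e}^2=\|y-\eta\|_\lambda^2+\lambda^{-1}\|p-\zeta\|_\lambda^2 .
\]
The second term equals $\lambda\|u+\lambda^{-1}\zeta\|_\lambda^2$, so state and control are weighted as in $\mathcal J$.

It is convenient to collect the four real unknowns of a mode in one quaternion. We write $\mathbb H=\mathbb C+\qj\mathbb C$, with $\qj^2=-1$ and $\qi\qj=-\qj\qi$. The Euclidean product on $\mathbb H\cong\mathbb R^4$ satisfies
\begin{equation}\label{eq:quat}
(bv)\cdot(cv)=(b\cdot c)|v|^2,\qquad b\cdot(cv)=(\bar cb)\cdot v\qquad\forall\,b,c,v\in\mathbb H .
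\end{equation}
The induced real $L^2$-product and norm on a spatial set $D$ are $(\cdot,\cdot)_D$ and $\|\cdot\|_D$. We omit $D=\Omega$ in the product. Put
\[
Y_k=\hat y_k-\lambda^{-1/2}\qj\hat p_k,\quad U_k=\hat\eta_k-\lambda^{-1/2}\qj\hat\zeta_k,\quad
S_k=k\omega\sigma\,\qi+\lambda^{-1/2}\qj,\quad\Phi_k=\lambda^{-1/2}\qj\hat y_{d,k}.
\]
Since $S_kY_k=(\qi k\omega\sigma\hat y_k+\lambda^{-1}\hat p_k)-\lambda^{-1/2}\qj(-\qi k\omega\sigma\hat p_k-\hat y_k)$, the system \eqref{eq:kkt} becomes
\begin{equation}\label{eq:mode}
\B_k(Y_k,v):=(\nu\nabla Y_k,\nabla v)+(S_kY_k,v)=(\Phi_k,v)\qquad\forall\,v\in V_k,\quad k\ge0 .
\end{equation}
Here, $V_k$ is the real Hilbert space $H^1_0(\Omega;\mathbb H)$ with $(z,v)_{V_k}=(\nu\nabla z,\nabla v)+(m_kz,v)$. With $e_k=Y_k-U_k$, we have $\tn{e}^2=\sum_kT_k\|e_k\|_{V_k}^2$. For $k=0$, the data lie in the subalgebra $\mathbb R+\qj\mathbb R$. So do all solutions and corrections constructed below, which therefore correspond to real functions.

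We drop the index $k$ whenever the mode is fixed. The restriction of $\|\cdot\|_V$ to $D\subset\Omega$ is $\|\cdot\|_{V,D}$. The dual norm is $\|\cdot\|_*$, or $\|\cdot\|_{*,D}$ if the test functions vanish outside $D$. Note that $m/\sqrt2\le|S|\le m$.

The next lemma is known in substance. Its norm and its constant $\sqrt3$ come from the analysis of robust preconditioners \cite{KKLWZ,KSZ,LW}, and its test function also appears in \cite[Lemma~2]{LRW}.

\begin{lemma}\label{lem:infsup}
Let $\qq=1+\qi+\qj$. For $z,v\in V$ with $v=0$ outside $D$,
\begin{equation}\label{eq:coer}
\B(v,\qq v)=\|v\|_V^2,\qquad|\B(z,v)|\le\|z\|_{V,D}\|v\|_V .
\end{equation}
For each $\varrho\in V^*$, there is a unique $z\in V$ with $\B(z,\cdot)=\varrho$, and
\begin{equation}\label{eq:equiv}
\|\varrho\|_*\le\|z\|_V\le\sqrt3\,\|\varrho\|_* .
\end{equation}
In a closed subspace $X$ with $\qq X=X$, there is a unique Galerkin approximation $z_X$ of $z$, and $\|z-z_X\|_V\le\sqrt3\min_{v\in X}\|z-v\|_V$.
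\end{lemma}

\begin{proof}
The identity follows from \eqref{eq:quat}, because $1\cdot\qq=1$ and $S\cdot\qq=m$. The bound follows from $|S|\le m$. Since $\|\qq v\|_V=\sqrt3\|v\|_V$, the other claims are the lemmas of Lax--Milgram and C\'ea for the form $\B(\cdot,\qq\,\cdot)$.
\end{proof}

We say that $(f,g)\in L^2(\Omega;\mathbb H)\times L^2(\Omega;\mathbb H^d)$ \emph{represents} $\varrho$ if $\varrho(v)=(f,v)+(g,\nabla v)$ for all $v\in V$, and we put
\[
\N(f,g;D)^2=\int_D\big(m^{-1}|f|^2+\nu^{-1}|g|^2\big)\,dx,\qquad\N(f,g)=\N(f,g;\Omega).
\]
Then
\begin{equation}\label{eq:min}
\|\varrho\|_*=\min\{\N(f,g):(f,g)\text{ represents }\varrho\}.
\end{equation}
Indeed, ``$\le$'' is the Cauchy--Schwarz inequality, and equality holds for $(mz,\nu\nabla z)$, where $z$ is the Riesz representative of $\varrho$.

\section{Multiharmonic Finite Element Spaces and Residuals}\label{sec:fem}

Except in Section~\ref{sec:functional}, our estimates use the following assumption.

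\medskip\noindent{\bf Assumption (A).}
The domain $\Omega$ is a Lipschitz polytope. For each $k\le N$, a conforming, shape regular simplicial mesh $\T_0$ is given, which may depend on $k$. The coefficients $\sigma$ and $\nu$ are constant on its elements. The ratios $h_K/h_{K'}$ of the diameters and $\nu_K/\nu_{K'}$ are bounded by $C_0$ whenever $K\cap K'\ne\emptyset$. For $k\le N$, the function $U_k\in V_k$ is a piecewise polynomial of degree at most $r$ on $\T_0$, where $r\ge1$. For $k>N$, $U_k=0$.

\medskip
No condition is imposed on the values of $\sigma\ge0$. A constant is called \emph{admissible} if it depends only on $d$, $r$, $C_0$ and the shape regularity. We write $A\lesssim B$ if $A\le CB$ with an admissible $C$.

Let $\T_n$ result from $\T_0$ by $n$ uniform refinements with Freudenthal's algorithm \cite{Bey}. Each step divides every element into $2^d$ elements of equal volume, and the meshes are conforming and uniformly shape regular. Let $X_n\subset V$ be the space of piecewise polynomials of degree at most $r$ on $\T_n$. The \emph{MhFE solution} consists of the Galerkin approximations $U_k\in X_0$ of \eqref{eq:mode} for $k\le N$.

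For an element $K$ and an interior face $F=K_+\cap K_-$ of any of these meshes, we put
\[
\ell_K=\min\{h_K,(\nu_K/m|_K)^{1/2}\},\quad\ell_F=\min_\pm\ell_{K_\pm},\quad h_F=\min_\pm h_{K_\pm},\quad\nu_F=\max_\pm\nu_{K_\pm}.
\]
The element is \emph{resolved} if $\ell_K=h_K$, and the face is resolved if both $K_\pm$ are. We always have $m\le\nu_K\ell_K^{-2}$ on $K$, with equality if $K$ is unresolved.

A functional $\varrho$ is \emph{discrete on $\T_n$} if
\[
\varrho(v)=\sum_K(R_K,v)_K+\sum_F(J_F,v)_F ,
\]
where the sums run over the elements and interior faces of $\T_n$, and $R_K,J_F$ are $\mathbb H$-valued polynomials of degree at most $r$. In this case we define
\[
\xi_K^2=\frac{\ell_K^2}{\nu_K}\|R_K\|_K^2,\qquad\xi_F^2=\frac{\ell_F}{\nu_F}\|J_F\|_F^2,\qquad
|\varrho|_n^2=\sum_{K\in\T_n}\frac{|K|^{1/d}}{\nu_K}\sum_{F\subset\partial K}\|J_F\|_F^2 .
\]
Such a functional is also discrete on $\T_{n+1}$, and
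\begin{equation}\label{eq:jump}
\sum_F\xi_F^2\lesssim|\varrho|_n^2,\qquad|\varrho|_{n+1}^2=\tfrac12|\varrho|_n^2 .
\end{equation}
By \eqref{eq:quat}, the functional $\varrho(\qq\,\cdot)$ is discrete as well, with $\|\cdot\|_*$ and $|\cdot|_n$ multiplied by $\sqrt3$. For $v\in X_n$, integration by parts shows that $(v,\cdot)_V$ and $\B(v,\cdot)$ are discrete on $\T_n$. Their face densities are the normal jumps of $\nu\nabla v$, so the inverse trace inequality gives
\begin{equation}\label{eq:inv}
|(v,\cdot)_V|_n=|\B(v,\cdot)|_n\lesssim\|v\|_V\qquad\forall\,v\in X_n .
\end{equation}

Let $\Pi$ be the $L^2$-projection onto discontinuous piecewise polynomials of degree at most $r$ on $\T_0$. For $k\le N$, we split the residual as
\begin{equation}\label{eq:split}
\B_k(e_k,\cdot)=\varrho_k+(\Phi_k-\Pi\Phi_k,\cdot),\qquad\varrho_k:=(\Pi\Phi_k,\cdot)-\B_k(U_k,\cdot).
\end{equation}
The functional $\varrho_k$ is discrete on $\T_0$. Let $v_E$ denote the mean value of $v$ over an element or face $E$. Poincar\'e's inequality on convex sets holds with the constant $h_K/\pi$ \cite{Beb}, and $\|v-v_K\|_K\le\|v\|_K$. Hence $\|v-v_K\|_K\le\ell_K\nu_K^{-1/2}\|v\|_{V,K}$. For any union $D$ of elements, it follows that
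\begin{equation}\label{eq:osc}
\|(\Phi_k-\Pi\Phi_k,\cdot)\|_{*,D}\le\osc_k(D):=\Big(\sum_{K\subset D}\frac{\ell_K^2}{\nu_K}\|\Phi_k-\Pi\Phi_k\|_K^2\Big)^{1/2}.
\end{equation}
For $k>N$, the pair $(\Phi_k,0)$ represents the residual. Therefore, by \eqref{eq:equiv} and \eqref{eq:min},
\begin{equation}\label{eq:tail}
\sum_{k>N}T_k\|e_k\|_{V_k}^2\le3\,\mathcal E_N,\qquad
\mathcal E_N:=\frac{T}{2\lambda}\sum_{k>N}\|m_k^{-1/2}\hat y_{d,k}\|_\Omega^2 .
\end{equation}
With $\osc_k=\osc_k(\Omega)$, the \emph{data oscillation} is given by $\osc^2=\sum_{k\le N}T_k\osc_k^2+\mathcal E_N$. It does not involve $(\eta,\zeta)$. It vanishes if $y_d$ has no modes above $N$ and $\Pi\hat y_{d,k}=\hat y_{d,k}$ for $k\le N$.

\section{Functional A Posteriori Error Estimates in the Weighted Norm}\label{sec:functional}

In this section, $(\eta,\zeta)\in\mathcal V^2$ is arbitrary and (A) is not needed. Let $\boldsymbol\tau,\boldsymbol\rho\in[L^2(Q_T)]^d$ be fluxes whose Fourier coefficients belong to $H(\dv,\Omega)$. We use the residuals of \cite{LRW},
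\begin{align*}
\R_1&=\sigma\partial_t\eta+\lambda^{-1}\zeta-\dv\boldsymbol\tau,&\R_2&=\boldsymbol\tau-\nu\nabla\eta,\\
\R_3&=\sigma\partial_t\zeta+\eta-\dv\boldsymbol\rho-y_d,&\R_4&=\boldsymbol\rho+\nu\nabla\zeta,
\end{align*}
understood mode by mode, and define
\begin{equation}\label{eq:maj}
(\mathcal M^\oplus)^2=3\sum_{k\ge0}T_k\int_\Omega\Big(
\frac{|\hat\R_{1,k}|^2+\lambda^{-1}|\hat\R_{3,k}|^2}{k\omega\sigma+\lambda^{-1/2}}
+\frac{|\hat\R_{2,k}|^2+\lambda^{-1}|\hat\R_{4,k}|^2}{\nu}\Big)\,dx .
\end{equation}
Neither the Friedrichs constant nor bounds of the coefficients enter this majorant.

\begin{theorem}\label{thm:functional}
For all $(\eta,\zeta)\in\mathcal V^2$ and all fluxes as above,
\[
\tn{e}\le\mathcal M^\oplus\qquad\text{and}\qquad\min_{\boldsymbol\tau,\boldsymbol\rho}\mathcal M^\oplus\le\sqrt3\,\tn{e}.
\]
The factor $3$ in \eqref{eq:maj} cannot be replaced by a smaller absolute constant.
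\end{theorem}

\begin{proof}
Put $\Theta_k=\hat{\boldsymbol\tau}_k+\lambda^{-1/2}\qj\hat{\boldsymbol\rho}_k$ and
\begin{equation}\label{eq:fg}
\begin{aligned}
f_k&=\Phi_k-S_kU_k+\dv\Theta_k=-\hat\R_{1,k}-\lambda^{-1/2}\qj\hat\R_{3,k},\\
g_k&=\Theta_k-\nu\nabla U_k=\hat\R_{2,k}+\lambda^{-1/2}\qj\hat\R_{4,k}.
\end{aligned}
\end{equation}
By Green's formula, $(f_k,g_k)$ represents $\B_k(e_k,\cdot)$. Conversely, every representation has this form, with $\Theta_k=g_k+\nu\nabla U_k\in H(\dv,\Omega)$. Since $(\mathcal M^\oplus)^2=3\sum_kT_k\N_k(f_k,g_k)^2$, both estimates follow from \eqref{eq:equiv} and \eqref{eq:min}.

Now let $\sigma=\nu=1$, and let $\varphi\in H^1_0(\Omega)$ satisfy $-\Delta\varphi=\mu\varphi$ and $\|\varphi\|_\Omega=1$. Take $\omega=\lambda^{-1/2}=\mu$, $e_1=\varphi$, and $e_k=0$ for $k\ne1$. The Riesz representative of $\B_1(e_1,\cdot)$ is $\qq\varphi/3$, so that $\min\mathcal M^\oplus=\tn{e}$.
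\end{proof}

For a comparison with \cite{LRW}, let $\lambda\le1$, $\sigma\ge\underline\sigma>0$ and $c_0=\min\{\underline\nu,\underline\sigma\}$. Let $|e|_{1,\frac12}^2$ be the sum of $\|\nabla\cdot\|^2+\|\partial_t^{1/2}\cdot\|^2$ over both components of $e$. With the Friedrichs constant $C_F$, Theorem~1 of \cite{LRW} reads
\begin{equation}\label{eq:old}
|e|_{1,\frac12}\le\frac{\sqrt2}{c_0\lambda}\big(C_F\|\R_1\|+\|\R_2\|+C_F\|\R_3\|+\|\R_4\|\big).
\end{equation}

\begin{corollary}\label{cor:powers}
If $\lambda\le1$, $\sigma\ge\underline\sigma>0$ and $\R_1,\R_3\in L^2(Q_T)$, then
\[
|e|_{1,\frac12}^2\le\frac3{c_0}\Big(\lambda^{1/2}\|\R_1\|^2+\underline\nu^{-1}\|\R_2\|^2+\lambda^{-1/2}\|\R_3\|^2+\lambda^{-1}\underline\nu^{-1}\|\R_4\|^2\Big).
\]
None of the four powers of $\lambda$ can be increased.
\end{corollary}

\begin{proof}
Use $c_0|e|_{1,\frac12}^2\le\tn{e}^2$ and $m_k\ge\lambda^{-1/2}$ in Theorem~\ref{thm:functional}. For the last claim, let $\sigma=\nu=1$ and $\lambda=\mu^{-2}$, with $(\mu,\varphi)$ as above. Prescribe one of the time-independent residuals $\R_1=\varphi$, $\R_2=\nabla\varphi$, $\R_3=\varphi$, $\R_4=\nabla\varphi$, and set the other three to zero. These residuals are attained: define $(f_0,g_0)$ by the right-hand sides of \eqref{eq:fg}, solve for $e_0$, and put $U_0=Y_0-e_0$ and $\Theta_0=g_0+\nabla U_0$. We find $e_0=(2\mu)^{-1}(1-\qj)c\varphi$ with $c=-1$, $\mu$, $-\mu\qj$, $\mu^2\qj$, respectively. Hence $2\|\nabla(y-\eta)\|/\|\R_i\|$ equals $\lambda^{1/4}$, $1$, $\lambda^{-1/4}$, $\lambda^{-1/2}$, respectively. It remains to let $\mu\to\infty$.
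\end{proof}

\begin{remark}\label{rem:old}
The dependence of the weights in \eqref{eq:maj} on $k$ is essential. Let $\sigma=\nu=1$, $y_d=0$, $\zeta=0$ and $\eta=\varphi\cos(k\omega t)$, so that $|e|_{1,\frac12}=O(k^{1/2})$. For $v=\varphi\sin(k\omega t)$ and any flux, $\langle\R_1,v\rangle-\langle\R_2,\nabla v\rangle=-k\omega T/2$. Thus the efficiency index of \eqref{eq:old} grows at least like $k^{1/2}$, even with optimal fluxes.
\end{remark}

\section{Flux Reconstruction and Robust Local Efficiency}\label{sec:local}

We now assume (A) and construct representations locally. By \eqref{eq:fg}, this is the same as constructing fluxes.

Let $F$ be a face of $K$, let $\nn$ be the outer unit normal on $F$, let $x_K$ be the opposite vertex, and let $H$ be the corresponding height. We use the coordinates
\[
x=x_K+s(x'-x_K),\qquad x'\in F,\quad0<s\le1 .
\]
For a Lipschitz function $c$ on $F$ with tangential gradient $\nabla_Fc$, they satisfy
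\begin{equation}\label{eq:cone}
dx=Hs^{d-1}\,ds\,dx',\qquad\nabla s=\nn/H,\qquad|\nabla_x\,c(x')|\lesssim s^{-1}|\nabla_Fc(x')| .
\end{equation}
For $d=1$, a face is a point of measure one and $\nabla_F=0$.

The first lemma adapts the bubble function technique of \cite{Ver}. Using the same width $\ell_F$ on both sides of a face makes it insensitive to jumps of $\sigma$.

\begin{lemma}\label{lem:lower}
If $\varrho$ is discrete on $\T_n$, then
\begin{equation}\label{eq:lower}
\xi_K\lesssim\|\varrho\|_{*,K},\qquad\xi_F\lesssim\|\varrho\|_{*,K_+\cup K_-},\qquad\sum_K\xi_K^2+\sum_F\xi_F^2\lesssim\|\varrho\|_*^2 .
\end{equation}
Moreover, there is an admissible integer $n_0\ge1$ such that
\begin{equation}\label{eq:disclower}
\Big(\sum_K\xi_K^2\Big)^{1/2}\lesssim\sup_{0\ne v\in X_{n+n_0}}\frac{\varrho(v)}{\|v\|_V}.
\end{equation}
\end{lemma}

\begin{proof}
Let $b_K$ and $b_F$ be the products of the barycentric coordinates of $K$ and $F$. Let $\phi_K$ be the piecewise linear nodal interpolant of $b_KR_K$ on $\T_{n+n_0}$. It vanishes on $\partial K$, and we extend it by zero. Interpolation estimates in $W^{1,\infty}$ and inverse inequalities give
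\[
\|\phi_K-b_KR_K\|_K\lesssim2^{-n_0}\|R_K\|_K,\qquad\|\phi_K\|_K+h_K\|\nabla\phi_K\|_K\lesssim\|R_K\|_K .
\]
Since $\|R_K\|_K^2\lesssim(R_K,b_KR_K)_K$, a sufficiently large admissible $n_0$ yields
\[
\|R_K\|_K^2\lesssim\varrho(\phi_K),\qquad\|\phi_K\|_V^2\lesssim\nu_K\ell_K^{-2}\|R_K\|_K^2 .
\]
This proves the bound for $\xi_K$. Testing with $\sum_K\ell_K^2\nu_K^{-1}\phi_K$ proves \eqref{eq:disclower}.

For a face $F$, define $v=s^\gamma(b_FJ_F)(x')$ on each $K\in\{K_+,K_-\}$, with $\gamma=h_K/\ell_F\ge1$, and $v=0$ elsewhere. Then $v\in V$. By \eqref{eq:cone}, $\|v\|_K^2\lesssim\ell_F\|J_F\|_F^2$ and $\|\nabla v\|_K^2\lesssim\ell_F^{-1}\|J_F\|_F^2$. As $m\le\nu_F\ell_F^{-2}$ on both elements,
\[
\|J_F\|_F^2\lesssim\varrho(v)-\sum_\pm(R_{K_\pm},v)_{K_\pm}
\lesssim\Big(\frac{\nu_F^{1/2}}{\ell_F^{1/2}}\|\varrho\|_{*,K_+\cup K_-}+\ell_F^{1/2}\sum_\pm\|R_{K_\pm}\|_{K_\pm}\Big)\|J_F\|_F .
\]
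Together with $\ell_F\le\ell_{K_\pm}$, this proves the bound for $\xi_F$.

Finally, let $D$ run over the sets $K$ and $K_+\cup K_-$, and let $z_D$ be the Riesz representative of $\varrho$ among the functions vanishing outside $D$. By bounded overlap,
\[
\sum_D\|\varrho\|_{*,D}^2=\varrho\Big(\sum_Dz_D\Big)\lesssim\|\varrho\|_*\Big(\sum_D\|\varrho\|_{*,D}^2\Big)^{1/2},
\]
which gives the last bound in \eqref{eq:lower}.
\end{proof}

On unresolved faces we use a flux concentrated in a layer. It plays the role of the submesh fluxes in \cite{AV1}.

\begin{lemma}\label{lem:lift}
Let $F$ be an unresolved interior face and $\phi\in L^2(F;\mathbb H)$. Then $(\phi,\cdot)_F$ has an explicit representation, supported in one element adjacent to $F$, with $\N(f,g)^2\lesssim\ell_F\nu_F^{-1}\|\phi\|_F^2$.
\end{lemma}

\begin{proof}
Among the unresolved elements adjacent to $F$, choose $K$ with the smallest $\ell_K$. Then $\ell_K\lesssim\ell_F$, since otherwise $\ell_F$ is the diameter of the other element and $\ell_K<h_K\lesssim\ell_F$ anyway. With $\gamma=h_K/\ell_K$, put
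\[
f=(\gamma+d)H^{-1}s^\gamma\phi(x'),\qquad g=H^{-1}s^\gamma\phi(x')\,(x-x_K)\qquad\text{on }K .
\]
Integrating $\partial_s\big(s^{\gamma+d}\phi(x')\cdot v\big)$ over $(0,1)\times F$ gives $(\phi,v)_F=(f,v)_K+(g,\nabla v)_K$. By \eqref{eq:cone}, $\|f\|_K^2\lesssim\ell_K^{-1}\|\phi\|_F^2$ and $\|g\|_K^2\lesssim\ell_K\|\phi\|_F^2$. The claim follows from $m=\nu_K\ell_K^{-2}$ on $K$.
\end{proof}

The resolved part of a residual is equilibrated on vertex patches, following the idea of \cite{BrS}.

\begin{lemma}\label{lem:rec}
Let $\varrho$ be discrete on $\T_n$ and vanish on $X_n$. Then computations on vertex patches yield a representation of $\varrho$ with
\[
\N(f,g;K)^2\lesssim\sum_{E\cap K\ne\emptyset}\xi_E^2\qquad\forall\,K\in\T_n,
\]
where $E$ runs over elements and interior faces. In particular,
\begin{equation}\label{eq:rec}
\|\varrho\|_*^2\le\N(f,g)^2\lesssim\sum_E\xi_E^2\lesssim\|\varrho\|_*^2 .
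\end{equation}
\end{lemma}

\begin{proof}
The term $(R_K,\cdot)_K$ of an unresolved element is represented by $(R_K,0)$, with $\N=\xi_K$. The terms of unresolved faces are represented by Lemma~\ref{lem:lift}. We split the remaining terms by means of the hat functions $\psi_a$. For a fixed vertex $a$, we then have to represent $\sum_E(\phi_E,\cdot)_E$, where $E$ runs over the resolved elements and faces containing $a$, and $\phi_K=\psi_aR_K$, $\phi_F=\psi_aJ_F$. Let $h_a$ and $\nu_a$ be the values of $h_K$ and $\nu_K$ on some element of the patch. The masses $\mu_E=\int_E\phi_E$ satisfy
\begin{equation}\label{eq:mass}
|\mu_E|\lesssim\nu_a^{1/2}h_a^{d/2-1}\xi_E .
\end{equation}

We use a standard property of Raviart--Thomas elements \cite{BF}. Suppose that $(\theta_K,\cdot)_K+\sum_{F\subset\partial K}(\theta_F,\cdot)_F$ has polynomial densities of degree at most $r+1$ and vanishes on constants. Then it equals $(g,\nabla\cdot)_K$ for a Raviart--Thomas field $g$ with divergence $-\theta_K$ and normal traces $\theta_F$, and by scaling
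\begin{equation}\label{eq:RT}
\|g\|_K\lesssim h_K\|\theta_K\|_K+h_K^{1/2}\sum_F\|\theta_F\|_F .
\end{equation}

Choose $E_a$ as follows. If $a\in\Gamma$, it is a boundary face containing $a$. Otherwise, it is an unresolved element of the patch if one exists, and any element of the patch if not. Write
\[
(\phi_E,v)_E=\big[(\phi_E,v)_E-\mu_E\cdot v_E\big]+\mu_E\cdot(v_E-v_{E_a})+\mu_E\cdot v_{E_a}.
\]
Since $\Omega$ is Lipschitz, $E$ is joined to $E_a$ by a chain of bounded length of elements and faces containing $a$, in which consecutive members are an element and one of its faces. Telescoping along the chain turns the second term into a sum of functionals, each of which lives on one element and vanishes on constants. The first term is of the same kind. By \eqref{eq:mass} and \eqref{eq:RT}, both have representations $(0,g)$ in the patch with $\N\lesssim\xi_E$.

The third terms add up to $\mu_a\cdot v_{E_a}$, where $\mu_a=\sum_E\mu_E$. If $a\in\Gamma$, then $v_{E_a}=0$. If $a\notin\Gamma$ and the whole patch is resolved, then $\mu_a\cdot c=\varrho(\psi_ac)=0$ for all $c\in\mathbb H$, so $\mu_a=0$. In the remaining case, we take $f=\mu_a/|E_a|$ on $E_a$ and $g=0$. There, $m^{-1}\lesssim h_a^2/\nu_a$, and \eqref{eq:mass} gives $\N\lesssim\sum_E\xi_E$.

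Adding all contributions proves the local bound. Then \eqref{eq:rec} follows from \eqref{eq:min} and \eqref{eq:lower}.
\end{proof}

For the MhFE solution, the functional $\varrho_k$ in \eqref{eq:split} vanishes on $X_0$. Let $\widetilde K$ denote the union of the elements meeting $K$.

\begin{theorem}\label{thm:local}
Assume {\rm(A)}, let $(\eta,\zeta)$ be the MhFE solution, and let $(f_k,g_k)$ be the representation of $\varrho_k$ from Lemma~\ref{lem:rec}. Then
\[
\tn{e}^2\le3\sum_{k\le N}T_k\big(\N_k(f_k,g_k)+\osc_k\big)^2+3\,\mathcal E_N\lesssim\tn{e}^2+\osc^2 .
\]
Moreover, for every $k\le N$ and $K\in\T_0$,
\[
\N_k(f_k,g_k;K)\lesssim\|e_k\|_{V_k,\widetilde K}+\osc_k(\widetilde K).
\]
\end{theorem}

\begin{proof}
The guaranteed bound follows from \eqref{eq:equiv}, \eqref{eq:min} and \eqref{eq:split}--\eqref{eq:tail}. Lemmas~\ref{lem:rec} and~\ref{lem:lower} give $\N_k(f_k,g_k;K)\lesssim\|\varrho_k\|_{*,\widetilde K}$. By \eqref{eq:coer} and \eqref{eq:osc}, the right-hand side is at most $\|e_k\|_{V_k,\widetilde K}+\osc_k(\widetilde K)$. Summation over $K$ and $k$ proves the remaining estimate.
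\end{proof}

\section{Two-Sided Estimates with Efficiency Indices Close to One}\label{sec:main}

To remove the generic constant of Theorem~\ref{thm:local}, we compute an approximation of the error and apply the majorant only to the remainder. This principle is classical, see \cite{BS,Repin}. The difficulty is to reach a prescribed relative accuracy with a number of unknowns per element that is independent of the parameters.

We first treat faces with $\ell_F\ll h_F$ by a boundary layer ansatz. It needs no relation between the values of $S$ on the two sides of the face.

\begin{lemma}\label{lem:layer}
Let $0<\delta<1$, let $F$ be an interior face with $\ell_F\le\delta^2h_F$, and let $J_F$ be a polynomial of degree at most $r$. There are an explicit function $w_F\in V$ and an explicit representation $(f_F,g_F)$ of $(J_F,\cdot)_F-\B(w_F,\cdot)$, all supported in $K_+\cup K_-$, such that
\[
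\N(f_F,g_F)^2\lesssim\delta\,\xi_F^2 .
\]
\end{lemma}

\begin{proof}
On each $K\in\{K_+,K_-\}$, define the constant quaternion
\[
\Lambda=\Big(\frac{|S|}{2\nu}\Big)^{1/2}\Big(1+\frac S{|S|}\Big).
\]
Since $S^2=-|S|^2$, we have $\nu\Lambda^2=S$, $\nu|\Lambda|^2=|S|$ and $\re\Lambda=|\Lambda|/\sqrt2$. Put $Z=\sum_\pm(\nu\Lambda)|_{K_\pm}$. The element with $\ell_K=\ell_F$ is unresolved, and both summands of $Z$ have positive real part. Hence
\begin{equation}\label{eq:Z}
|Z|\ge\re Z\gtrsim\nu_F/\ell_F .
\end{equation}

Let $\beta_1,\dots,\beta_d$ be the barycentric coordinates of $F$, and let $\chi=\min\{1,\beta_1/\delta,\dots,\beta_d/\delta\}$. This function vanishes on the relative boundary of $F$. The set $\{\chi<1\}$ has measure $\lesssim\delta|F|$, and $|\nabla_F\chi|\lesssim(\delta h_F)^{-1}$ there. Inverse inequalities for $J_F$ therefore give
\begin{equation}\label{eq:cut}
\|(1-\chi)J_F\|_F^2\lesssim\delta\|J_F\|_F^2,\qquad\|\nabla_F(\chi J_F)\|_F^2\lesssim\delta^{-1}h_F^{-2}\|J_F\|_F^2 .
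\end{equation}
With $c=Z^{-1}\chi J_F$ and $s^{H\Lambda}=\exp(H\Lambda\ln s)$, we define
\[
w_F=s\,s^{H\Lambda}c(x')\qquad\text{on each }K\in\{K_+,K_-\}.
\]
This function is Lipschitz, equals $c$ on $F$, and vanishes on $\partial K\setminus F$. Its extension by zero belongs to $V$.

On $K$, put $G=\nabla w_F-\Lambda w_F\,\nn$. By \eqref{eq:cone},
\[
G=\big(H^{-1}+(1-s)\Lambda\big)s^{H\Lambda}c(x')\,\nn+s\,s^{H\Lambda}\nabla_x\,c(x').
\]
With $\gamma=H\re\Lambda$, we have $|s^{H\Lambda}|=s^\gamma$ and $H|\Lambda|=\sqrt2\gamma$. Moreover, $\gamma(1-s)s^\gamma\le1$, because $s^\gamma\le\exp(-\gamma(1-s))$. Thus $|G|\lesssim h_F^{-1}|c(x')|+|\nabla_Fc(x')|$, whatever the size of $\Lambda$. Now \eqref{eq:Z} and \eqref{eq:cut} yield
\begin{equation}\label{eq:G}
\nu_K\|G\|_K^2\lesssim\frac{\nu_F}{\delta h_F|Z|^2}\|J_F\|_F^2\lesssim\frac{\ell_F}{\delta h_F}\,\xi_F^2\le\delta\,\xi_F^2 .
\end{equation}

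Let $G_{\nn}$ be the component of $G$ in the direction $\nn$. Then $\nu\Lambda\partial_{\nn}w_F=Sw_F+\nu\Lambda G_{\nn}$. Integrating $(\nu\Lambda w_F,\partial_{\nn}v)_K$ by parts, we obtain
\[
(\nu\nabla w_F,\nabla v)_K+(Sw_F,v)_K=(\nu\Lambda c,v)_F+(\nu G,\nabla v)_K-(\nu\Lambda G_{\nn},v)_K .
\]
We add these identities for $K_+$ and $K_-$ and use $Zc=\chi J_F$. This gives
\[
(J_F,v)_F-\B(w_F,v)=((1-\chi)J_F,v)_F+\sum_\pm\big[(\nu\Lambda G_{\nn},v)_{K_\pm}-(\nu G,\nabla v)_{K_\pm}\big].
\]
By Lemma~\ref{lem:lift} and \eqref{eq:cut}, the first term has a representation with $\N^2\lesssim\delta\xi_F^2$. Since $\nu|\Lambda|^2\le m$, we have $\N(\nu\Lambda G_{\nn},-\nu G;K)^2\le2\nu_K\|G\|_K^2$, and \eqref{eq:G} completes the proof.
\end{proof}

The rest of the residual is treated by uniform refinement. The usual estimator reduction fails on unresolved elements, because $\ell_K$ does not decrease when they are refined. We apply it only to the seminorm $|\cdot|_n$, which does not involve $m$, and control the element terms by \eqref{eq:disclower}. The resulting contraction argument is modelled on \cite{CKNS}, see also \cite{CGG}. We pass to the nonsymmetric form by conjugation with exponential weights, a device due to Combes and Thomas \cite{CT}. Off-diagonal decay was used in the analysis of adaptive methods by Feischl \cite{Fei}.

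\begin{lemma}\label{lem:sat}
There is an admissible $\alpha_0>0$ with the following property. Let $\varrho$ be discrete on $\T_l$, let $\B(z,\cdot)=\varrho$, and let $z_n\in X_n$ be the Galerkin approximation of $z$. Then
\[
\|z-z_n\|_V\lesssim2^{-\alpha_0(n-l)}\big(\|\varrho\|_*+|\varrho|_l\big)\qquad\forall\,n\ge l .
\]
\end{lemma}

\begin{proof}
Let $P_n$ be the $V$-orthogonal projection onto $X_n$.

\emph{Step 1: the symmetric problem.} Let $\psi$ be any functional that is discrete on some $\T_j$, and let $v$ be its Riesz representative. We claim that, with an admissible $\theta\in(0,1)$,
\begin{equation}\label{eq:sym}
\|v-P_nv\|_V\lesssim\theta^{\,n-j}\big(\|\psi\|_*+|\psi|_j\big)\qquad\forall\,n\ge j .
\end{equation}
The functional $\psi_n=\psi-(P_nv,\cdot)_V$ is discrete on $\T_n$ and vanishes on $X_n$. Put
\[
a_n=\|v-P_nv\|_V=\|\psi_n\|_*,\qquad s_n=\|P_{n+n_0}v-P_nv\|_V,\qquad t_n=|\psi_n|_n .
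\]
For $\psi_n$, the supremum in \eqref{eq:disclower} equals $s_n$. Hence \eqref{eq:rec}, \eqref{eq:disclower} and \eqref{eq:jump} give
\begin{equation}\label{eq:ast}
a_n^2\lesssim s_n^2+t_n^2 .
\end{equation}
By \eqref{eq:jump} and \eqref{eq:inv}, $t_{n+n_0}\le2^{-1/2}t_n+Cs_n$. Therefore $t_{n+n_0}^2\le\frac34t_n^2+C_1s_n^2$ with an admissible $C_1>0$. By orthogonality, $a_{n+n_0}^2=a_n^2-s_n^2$. Thus $A_n=a_n^2+t_n^2/(2C_1)$ satisfies
\[
A_{n+n_0}\le A_n-\tfrac12s_n^2-\tfrac1{8C_1}t_n^2\le(1-c_1)A_n,
\]
where the last step uses \eqref{eq:ast} and $c_1\in(0,1)$ is admissible. Since $A_j\lesssim\|\psi\|_*^2+|\psi|_j^2$ and $a_n$ is nonincreasing, \eqref{eq:sym} follows.

\emph{Step 2: off-diagonal decay.} Define $\mathcal A:V\to V$ by $(\mathcal Av,\cdot)_V=\B(v,\qq\,\cdot)$. By \eqref{eq:coer}, $\mathcal A+\mathcal A^*=2I$ and $\|\mathcal Av\|_V\ge\|v\|_V$. For $v\in X_j$, we apply \eqref{eq:sym} to $\psi=\B(v,\qq\,\cdot)$. In view of \eqref{eq:coer} and \eqref{eq:inv}, we get, in the operator norm of $V$,
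\[
\|(I-P_i)\mathcal AP_j\|\lesssim\theta^{\,i-j}\qquad\forall\,i\ge j .
\]
Fix $n\ge l$. Put $D_l=P_l$, $D_i=P_i-P_{i-1}$ for $l<i\le n$, and $D_{n+1}=I-P_n$. These are mutually orthogonal projections with sum $I$. For $i>j$, we have
\[
D_i\mathcal AD_j=D_i(I-P_{i-1})\mathcal AP_jD_j,\qquad D_j\mathcal AD_i=-(D_i\mathcal AD_j)^* .
\]
Hence $\|D_i\mathcal AD_j\|\le C_2\theta^{|i-j|}$ for all $i\ne j$, with an admissible $C_2$.

\emph{Step 3: conjugation.} Let $\mathcal W=\sum_{i=l}^{n+1}2^{\alpha_0(i-l)}D_i$. Then
\[
\mathcal W\mathcal A\mathcal W^{-1}-\mathcal A=\sum_{i\ne j}\big(2^{\alpha_0(i-j)}-1\big)D_i\mathcal AD_j .
\]
The terms with a fixed difference $i-j$ act between mutually orthogonal subspaces, so the norm of their sum is the largest of their norms. Consequently,
\[
\|\mathcal W\mathcal A\mathcal W^{-1}-\mathcal A\|\le C_2\sum_{i\in\mathbb Z}|2^{\alpha_0i}-1|\,\theta^{|i|}.
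\]
The right-hand side tends to zero with $\alpha_0$. We fix an admissible $\alpha_0>0$ such that it is at most $\frac12$ and $2^{\alpha_0}\theta<1$. Then $\|\mathcal Wz\|_V\le2\|\mathcal W\mathcal Az\|_V$.

The function $\mathcal Az$ is the Riesz representative of $\varrho(\qq\,\cdot)$. By \eqref{eq:sym}, $\|D_i\mathcal Az\|_V\lesssim\theta^{\,i-l}(\|\varrho\|_*+|\varrho|_l)$ for all $i$. Summing a geometric series, we arrive at
\[
2^{\alpha_0(n+1-l)}\|z-P_nz\|_V\le\|\mathcal Wz\|_V\le2\|\mathcal W\mathcal Az\|_V\lesssim\|\varrho\|_*+|\varrho|_l .
\]
Finally, $\|z-z_n\|_V\le\sqrt3\|z-P_nz\|_V$ by Lemma~\ref{lem:infsup}.
\end{proof}

\subsubsection*{The two-sided bounds}
The construction has one parameter, an integer $L\ge1$, and uses no unknown constants. It does not require $(\eta,\zeta)$ to solve the discrete problem. For each $k\le N$, let $J_F$ be the face densities of $\varrho_k$ on $\T_0$, and proceed as follows.
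\begin{enumerate}
\item Let $\mathcal F_L$ be the set of interior faces of $\T_0$ with $\ell_F\le2^{-L}h_F$. For $F\in\mathcal F_L$, take $w_F$ and $(f_F,g_F)$ from Lemma~\ref{lem:layer} with $\delta=2^{-L/2}$.
\item Put $\varrho'=\varrho_k-\sum_{F\in\mathcal F_L}(J_F,\cdot)_F$. Compute $z_{2L}\in X_{2L}$ such that $\B_k(z_{2L},v)=\varrho'(v)$ for all $v\in X_{2L}$.
\item Compute the representation $(f',g')$ of $\varrho'-\B_k(z_{2L},\cdot)$ from Lemma~\ref{lem:rec} on $\T_{2L}$.
\item Set $W_k=z_{2L}+\sum_{F\in\mathcal F_L}w_F$ and $(f_k,g_k)=(f',g')+\sum_{F\in\mathcal F_L}(f_F,g_F)$.
\end{enumerate}
Let $w=(w_y,w_p)\in\mathcal V^2$ be the pair with $\hat w_{y,k}-\lambda^{-1/2}\qj\hat w_{p,k}=W_k$ for $k\le N$ and no higher modes. We define
\[
\Delta_L^2=3\sum_{k\le N}T_k\big(\N_k(f_k,g_k)+\osc_k\big)^2+3\,\mathcal E_N,\qquad
\mathcal M_L^\oplus=\tn{w}+\Delta_L,\qquad\mathcal M_L^\ominus=\tn{w}-\Delta_L .
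\]

\begin{theorem}\label{thm:main}
Assume {\rm(A)}. For every $L\ge1$,
\begin{equation}\label{eq:guar}
\tn{e-w}\le\Delta_L,\qquad\text{and hence}\qquad\mathcal M_L^\ominus\le\tn{e}\le\mathcal M_L^\oplus .
\end{equation}
There are constants $C\ge1$ and $\alpha>0$, depending only on $d$, $r$, $C_0$ and the shape regularity, such that
\begin{equation}\label{eq:rate}
\Delta_L\le C\,2^{-\alpha L}\big(\tn{e}+\osc\big)+\sqrt3\,\osc .
\end{equation}
In particular, let $0<\varepsilon\le\frac12$, and let $L$ be the smallest integer with $C2^{-\alpha L}\le\varepsilon/2$. Then
\begin{equation}\label{eq:eps}
(1-\varepsilon)\tn{e}-4\osc\le\mathcal M_L^\ominus\le\tn{e}\le\mathcal M_L^\oplus\le(1+\varepsilon)\tn{e}+4\osc ,
\end{equation}
and the construction uses $\lesssim\varepsilon^{-2d/\alpha}\,\#\T_0$ unknowns for each mode. These statements hold uniformly in $\lambda>0$, $T>0$, $N$, $\sigma\ge0$ and the mesh sizes.
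\end{theorem}

\begin{proof}
Fix $k\le N$. By construction, $(f_k,g_k)$ represents $\varrho_k-\B_k(W_k,\cdot)$. By \eqref{eq:split}, \eqref{eq:osc}, \eqref{eq:min} and \eqref{eq:equiv},
\[
\|e_k-W_k\|_{V_k}\le\sqrt3\big(\N_k(f_k,g_k)+\osc_k\big).
\]
Together with \eqref{eq:tail}, this proves \eqref{eq:guar}.

Let $\xi_F$ be the face indicators of $\varrho_k$ on $\T_0$. By \eqref{eq:lower}, $\sum_F\xi_F^2\lesssim\|\varrho_k\|_*^2$. Each element has $d+1$ faces, so Lemma~\ref{lem:layer} gives
\begin{equation}\label{eq:part1}
\N_k\Big(\sum_{F\in\mathcal F_L}(f_F,g_F)\Big)\lesssim2^{-L/4}\|\varrho_k\|_* .
\end{equation}
The faces in $\mathcal F_L$ are unresolved. In the same way, Lemma~\ref{lem:lift} gives $\|\varrho_k-\varrho'\|_*\lesssim\|\varrho_k\|_*$, and thus $\|\varrho'\|_*\lesssim\|\varrho_k\|_*$. All other faces satisfy $2^{-L}h_F<\ell_F$. Hence, by \eqref{eq:jump},
\[
|\varrho'|_L^2=2^{-L}|\varrho'|_0^2\lesssim\sum_{F\notin\mathcal F_L}\frac{2^{-L}h_F}{\nu_F}\|J_F\|_F^2\le\sum_F\xi_F^2\lesssim\|\varrho_k\|_*^2 .
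\]
We apply Lemma~\ref{lem:sat} to $\varrho'$ with $l=L$ and $n=2L$. Using \eqref{eq:rec} and \eqref{eq:equiv}, we obtain
\begin{equation}\label{eq:part2}
\N_k(f',g')\lesssim\|\varrho'-\B_k(z_{2L},\cdot)\|_*\lesssim2^{-\alpha_0L}\|\varrho_k\|_* .
\end{equation}
Put $\alpha=\min\{\alpha_0,\frac14\}$. Since $\|\varrho_k\|_*\le\|e_k\|_{V_k}+\osc_k$, the estimates \eqref{eq:part1} and \eqref{eq:part2} yield
\[
\N_k(f_k,g_k)\lesssim2^{-\alpha L}\big(\|e_k\|_{V_k}+\osc_k\big).
\]
Minkowski's inequality for the sum over $k$ now gives \eqref{eq:rate}.

By \eqref{eq:guar}, both $\mathcal M_L^\oplus$ and $\mathcal M_L^\ominus$ differ from $\tn{e}$ by at most $2\Delta_L$. For the stated $L$, we have $2\Delta_L\le\varepsilon\tn{e}+(\varepsilon+2\sqrt3)\osc$ and $\varepsilon+2\sqrt3<4$. This proves \eqref{eq:eps}. Finally, step (1) uses at most one explicit function per face of $\T_0$. Steps (2) and (3) use a bounded number of unknowns per element of $\T_{2L}$, and $\#\T_{2L}=4^{dL}\#\T_0\lesssim\varepsilon^{-2d/\alpha}\#\T_0$.
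\end{proof}

\begin{remark}
The values of $C$ and $\alpha$ are not needed in a computation. The bounds \eqref{eq:guar} hold for every $L$, so one can increase $L$ until $\Delta_L/\tn{w}$ is small or $\Delta_L$ is dominated by the oscillation. The oscillation can be reduced without changing $(\eta,\zeta)$, because (A) remains true when $N$ is increased or the meshes $\T_0$ are refined. Moreover, \eqref{eq:guar} implies $\big|[e]-[w]\big|\le\Delta_L$ for every seminorm $[\,\cdot\,]\le\tn{\cdot}$. Examples are the state error and the scaled control error on a subdomain, and $c_0^{1/2}|\cdot|_{1,\frac12}$ in the setting of \eqref{eq:old}.
\end{remark}

\begin{remark}\label{rem:layers}
Step (1) cannot be omitted. Let $\nu=1$, $\zeta=0$, and let $y_d=\eta\ne0$ be a fixed, time-independent, piecewise linear function in $H^1_0(\Omega)$. Then $\osc=0$ and $\varrho_0=-(\nabla\eta,\nabla\cdot)$. For small $\lambda$, we have $\ell_F=\lambda^{1/4}$, and \eqref{eq:lower} gives $\|e_0\|_V\ge c\lambda^{1/8}$ with $c>0$. On any fixed mesh $\T_n$, the Galerkin approximation $z_n$ of $e_0$ satisfies
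\[
\|z_n\|_V^2=\varrho_0(\qq z_n)\le C(\eta,\T_n)\|z_n\|_\Omega\le C(\eta,\T_n)\lambda^{1/4}\|z_n\|_V .
\]
Thus $\|z_n\|_V/\|e_0\|_V\to0$ as $\lambda\to0$. A related obstruction for piecewise polynomial fluxes is given in \cite[Proposition~5.1]{SV}.
\end{remark}

\section{Two-Sided Estimates for the Cost Functional}\label{sec:cost}

The error bounds carry over to the optimal cost through the stationarity of the Lagrangian, a standard argument, see \cite{BKR}. After elimination of the control, the Lagrangian is
\[
\mathcal L(\eta,\zeta)=\tfrac12\|\eta-y_d\|^2-\tfrac1{2\lambda}\|\zeta\|^2-a(\eta,\zeta).
\]

\begin{corollary}
In the setting of Theorem~\ref{thm:functional},
\[
|\mathcal J(y,u)-\mathcal L(\eta,\zeta)|\le\tfrac12\lambda^{1/2}(\mathcal M^\oplus)^2 .
\]
In the setting of Theorem~\ref{thm:main},
\[
|\mathcal J(y,u)-\mathcal L(\eta+w_y,\zeta+w_p)|\le\tfrac12\lambda^{1/2}\Delta_L^2 .
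\]
\end{corollary}

\begin{proof}
By \eqref{eq:kkt}, the quadratic functional $\mathcal L$ is stationary at $(y,p)$, and $\mathcal L(y,p)=\mathcal J(y,u)$. Writing $e=(e_y,e_p)$, we get
\[
\mathcal L(\eta,\zeta)-\mathcal J(y,u)=\tfrac12\|e_y\|^2-\tfrac1{2\lambda}\|e_p\|^2-a(e_y,e_p).
\]
Put $|v|_a^2=\|v\|_\lambda^2-\lambda^{-1/2}\|v\|^2$. Then
\[
|a(e_y,e_p)|\le|e_y|_a|e_p|_a\le\tfrac12\lambda^{1/2}\big(|e_y|_a^2+\lambda^{-1}|e_p|_a^2\big).
\]
Hence $|\mathcal L(\eta,\zeta)-\mathcal J(y,u)|\le\frac12\lambda^{1/2}\tn{e}^2$ for every approximation in $\mathcal V^2$. We apply this to $(\eta,\zeta)$ and to $(\eta,\zeta)+w$.
\end{proof}

\section{Conclusions and Outlook}

With the weights \eqref{eq:maj}, the residuals of \cite{LRW} determine the weighted error up to the factor $\sqrt3$, for all bounded measurable coefficients considered here. Under Assumption (A), patchwise fluxes give a robust and locally efficient bound for the MhFE solution. Explicit layer functions and $O(\log(1/\varepsilon))$ uniform refinements then give guaranteed upper and lower bounds with efficiency indices $1\pm\varepsilon$, up to data oscillation, uniformly in the cost parameter, the frequency, the conductivity and the mesh size.

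The analysis counts unknowns, and it assumes that the auxiliary linear systems are solved exactly and that the integrals are evaluated exactly. The exponent $\alpha$ given by the proof is not optimized, and no numerical experiments are reported. We have not shown that the efficiency constants are independent of the polynomial degree or of the local contrast of $\nu$. These questions, and the treatment of inequality constraints, which couple the modes, are left for future work.

\end{document}
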